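\documentclass[11pt,leqno]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\small

\title{\bf Balancing vectors with orthogonal matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnotesize We prove an analogue of the Koml\'{o}s theorem in which the orthogonal group takes the place of the discrete cube. If $A_1,\ldots,A_m$ are real $n\times n$ matrices and both $\sum A_kA_k^*$ and $\sum A_k^*A_k$ have norm at most $1$, then there is $U\in O(n)$ with
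$$\max_k|\tr(A_k^*U)|\ls C/n,$$
where $C$ is an absolute constant. The maximum may be replaced by any norm, at the cost of the information capacity of its unit ball. We then determine, up to an absolute constant and for every norm on $\R^n$, the least $t$ such that every subspace $E$ has an orthonormal basis of vectors of norm at most $t/\sqrt{\dim E}$. The only obstructions are ellipsoids containing a section of the unit ball $D$. In particular, this least $t$ is at most a constant multiple of the vector balancing constant $\beta(B_2^n,D)$.
\end{abstract}

\section{Introduction}

Let $D$ be a symmetric convex body in $\R^n$. The vector balancing constant of the Euclidean ball with respect to $D$ is
$$\beta(B_2^n,D)=\max_{x_1,\ldots,x_n\in B_2^n}\ \min_{\epsilon\in\{-1,1\}^n}\Big\|\sum_{i=1}^n\epsilon_ix_i\Big\|_D.$$
Banaszczyk \cite{Ban93} bounded it from below in terms of volume:
\begin{equation}\label{eq:vol}
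\beta(B_2^n,D)\gr c\sqrt n\,(|B_2^n|/|D|)^{1/n}.
\end{equation}
Throughout, $c,C,C_1,\ldots$ are positive absolute constants. Koml\'{o}s conjectured that $\beta(B_2^n,B_\infty^n)\ls C$. For many years the best estimate was the bound $C\sqrt{\log n}$ of \cite{Ban98}. The conjecture was recently proved by Guo, Fang and Lu \cite{GFL}; see also \cite{KL}.

Hajela \cite{Haj} had searched for a counterexample by fixing a set of signs and letting an orthogonal matrix vary. His estimate was strengthened as follows.

\begin{theorem}[Chasapis--Skarmogiannis \cite{CS}]\label{th:CS}
Let $1/n<\delta<1$ and let $S$ be a set of at most $2^{\delta n}$ sign vectors. Then some $U\in O(n)$ satisfies $\|U\epsilon\|_\infty\gr c\sqrt{\log(e/\delta)}$ for every $\epsilon\in S$.
\end{theorem}

The matrix in Theorem \ref{th:CS} is random, and \cite{CS} treats all norms in the same way, through Gaussian small ball probabilities. We also take $U$ as the unknown, but we ask for the norms to be \emph{small}. This is a balancing problem on $O(n)$. A random matrix is in general not the best choice, and the methods for signs do not apply directly, since the entries of $U$ are tied together by about $n^2/2$ quadratic equations.

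To see what one should expect, write the Koml\'{o}s theorem in terms of diagonal matrices $A_1,\ldots,A_m$. It provides a diagonal orthogonal matrix $U$ with $\max_k|\tr(A_kU)|\ls C\|\sum A_k^2\|_{\op}^{1/2}$. Our first result is the corresponding statement for full matrices. It holds for every norm, in terms of the following parameter of Smirnov and Vershynin \cite{SV}.

\begin{definition}
The \emph{information capacity} $I(D)$ of a symmetric convex body $D\subseteq\R^m$ is the infimum of all $\kappa>0$ for which there is a Lipschitz function $f$, vanishing outside $D$, with
$$\int f^2=1\qquad\text{and}\qquad 4\int(\partial_vf)^2\ls\kappa^2\|v\|_2^2\quad\text{for all }v\in\R^m.$$
\end{definition}

The function $\prod_k\cos(\pi y_k/2)$ shows that $I(B_\infty^m)\ls\pi$. From \cite[Corollary 2.3]{GFL} and the Cauchy--Schwarz inequality one has $\beta(B_2^m,D)\ls3I(D)$.

\begin{theorem}\label{th:A}
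Let $A_1,\ldots,A_m$ be real $n\times n$ matrices and set
$$\sigma^2=\max\Big\{\Big\|\sum_{k=1}^mA_kA_k^*\Big\|_{\op},\ \Big\|\sum_{k=1}^mA_k^*A_k\Big\|_{\op}\Big\}.$$
For every symmetric convex body $D$ in $\R^m$ there exists $U\in O(n)$ such that
$$\big\|\big(\tr(A_k^*U)\big)_{k=1}^m\big\|_D\ls C\,I(D)\,\frac{\sigma}{n}.$$
In particular, there exists $U\in O(n)$ with $\max_k|\tr(A_k^*U)|\ls C\pi\sigma/n$.
\end{theorem}

The matrices $A_k=e_ke_1^*$, $k\ls n$, show that the order $\sigma/n$ is optimal. Together with their transposes, they also show that neither sum can be left out of $\sigma$. A random $U$ misses the last bound by a factor of order $\sqrt{\log n}$ when the $A_k$ are the $n^2$ matrix units, and by a factor of order $n$ when $m=1$ and $A_1=\Id$. As a special case, for any $n^2$ orthonormal vectors $x_{ij}\in\R^m$ there is $U=(u_{ij})\in O(n)$ such that
$$\Big\|\sum_{i,j=1}^n\sqrt n\,u_{ij}\,x_{ij}\Big\|_\infty\ls C.$$
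Another special case is the counterpart of the problem studied in \cite{CS}.

\begin{corollary}\label{cor:frame}
Let $D$ be a symmetric convex body in $\R^n$ and let $v_1,\ldots,v_N\in\R^n$ satisfy $\sum v_iv_i^*\preceq\Id$. There exists $U\in O(n)$ with $\|Uv_i\|_D\ls CI(D)/\sqrt n$ for all $i$. In particular, if $S\subseteq\{-1,1\}^n$ and $\sum_{\epsilon\in S}\epsilon\epsilon^*\preceq\lambda n\,\Id$, there are orthonormal vectors $x_1,\ldots,x_n$ such that
$$\Big\|\sum_{i=1}^n\epsilon_ix_i\Big\|_D\ls C\sqrt\lambda\,I(D)\qquad\text{for all }\epsilon\in S.$$
\end{corollary}

With $v_i=e_i$ we obtain an orthonormal basis inside a small multiple of $D$. For this problem we can go further and identify the exact parameter.

\begin{definition}
Let $h(D)^2$ be the supremum of $\tr A$ over all subspaces $E$ of $\R^n$ and all positive semidefinite operators $A$ on $E$ such that $\langle Ax,x\rangle\ls\|x\|_D^2$ for all $x\in E$.
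\end{definition}

Such an operator describes a (possibly degenerate) ellipsoid containing $D\cap E$. Every orthonormal basis $(u_i)$ of $E$ satisfies $\sum\|u_i\|_D^2\gr\tr A$. Our second result says that, when all subspaces are taken into account, there is no other obstruction.

\begin{theorem}\label{th:B}
For every symmetric convex body $D$ in $\R^n$,
$$h(D)\ls\sup_E\ \sqrt{\dim E}\ \min_{(u_i)}\ \max_i\|u_i\|_D\ls C\,h(D),$$
where $E$ runs over the nonzero subspaces of $\R^n$ and $(u_i)$ over the orthonormal bases of $E$.
\end{theorem}

Every signed sum $x$ of an orthonormal eigenbasis of $A$ has $\langle Ax,x\rangle=\tr A$. Hence $h(D)\ls\beta(B_2^n,D)$, and every upper bound for $\beta(B_2^n,D)$ produces orthonormal bases.

\begin{corollary}\label{cor:beta}
Let $D$ be a symmetric convex body in $\R^n$. Every $k$-dimensional subspace of $\R^n$ has an orthonormal basis with $\max_i\|u_i\|_D\ls C\beta(B_2^n,D)/\sqrt k$.
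\end{corollary}

The parameter $h(D)$ dominates the right-hand side of \eqref{eq:vol} up to a constant, but it can be much smaller than $\beta(B_2^n,D)$ and $I(D)$. Thus Theorem \ref{th:B} has no analogue for signs. It also fails if one looks only at $E=\R^n$. These facts are verified at the end of Section \ref{sec:bases}.

For an application, recall that Brazitikos \cite[Theorem 5.3]{Bra} has shown that $I(K)\ls C$ whenever the uniform measure on the symmetric convex body $K$ has identity covariance. By Corollary \ref{cor:beta}, every $k$-dimensional central section of such a body contains $k$ orthogonal vectors of length $c\sqrt k$. By Theorem \ref{th:A}, every such body in $\R^{n\times n}$ contains $c\sqrt n\,U$ for some $U\in O(n)$.

The closest earlier results that we know are the following.
\begin{itemize}
\item Guillen and Kobzar \cite{GK} proved the Koml\'{o}s bound with complex coefficients of modulus one. In matrix discrepancy (see \cite{AS}) the vectors are matrices, but the coefficients are still signs.
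\item The volumetric bound, applied to all subspaces, determines $\beta(B_2^n,D)$ up to a logarithmic factor \cite{DNTT}. When $D$ is an ellipsoid, Theorem \ref{th:B} is elementary; see \cite{Dyk}.
\item For the supremum norm on particular spaces of holomorphic functions, bounded orthonormal bases were constructed by Bourgain \cite{Bou} and recently in \cite{GFR,Sec}.
\end{itemize}

Theorem \ref{th:A} is proved in Section \ref{sec:group}. The proof does not use the Koml\'{o}s theorem, and does not give a new proof of it. We shrink an optimal orthogonal matrix slightly and bring it back to $O(n)$ at a bounded cost; optimality then bounds its norm. The way back is modelled on Nash's construction of $C^1$ isometric embeddings \cite{Nash}: each perturbation changes the Gram matrix only through its quadratic term. Theorem \ref{th:B} is proved in Section \ref{sec:bases}. There, a small ball estimate yields a large section of bounded information capacity, and we use this section to turn a tight frame into an orthonormal basis.

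\section{A Koml\'{o}s theorem for the orthogonal group}\label{sec:group}

We write $\gamma_d$ for the standard Gaussian measure on $\R^d$, $A^*$ for the transpose of $A$, and $\preceq$ for the usual order on symmetric matrices. By dilation and mollification, the function $f$ in the definition of $I(D)$ may be taken smooth and supported in the interior of $D$. Moreover,
\begin{equation}\label{eq:Ifacts}
I(tD)=I(D)/t,\qquad I(D\times D')\ls\max\{I(D),I(D')\},\qquad \pi\|y\|_D\ls I(D)\|y\|_2.
\end{equation}
For the second statement take the product of two test functions. The third is Wirtinger's inequality on lines parallel to $y$.

We first construct a random vector that obeys a convex constraint surely and is almost as spread out as a Gaussian vector. The lemma relies on the argument of Brascamp and Lieb \cite{BL} for the log-concavity of ground states. The passage from weighted energies to a single density is in the spirit of \cite[Lemma 3.3]{GFL}.

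\begin{lemma}\label{lem:sample}
Let $D\subseteq\R^m$ be a symmetric convex body with $I(D)<1$, let $T:\R^d\to\R^m$ be linear and let $0<\eta<1$. There is a symmetric random vector $Z$ in $\R^d$, with a log-concave density with respect to $\gamma_d$, such that $TZ\in\sqrt2D$ almost surely and
\begin{equation}\label{eq:spread}
\big(\E\|BZ\|_2^2\big)^{1/2}\gr(1-\eta)\|B\|_{\HS}-\|TB^*\|_{\HS}
\end{equation}
for every linear map $B$ from $\R^d$ to a Euclidean space.
\end{lemma}

\begin{proof}
Set $T_1z=(Tz,\eta z)$ and $D_1=D\times4B_\infty^d$. Then $I(D_1)<1$, so there is $f\in C_c^\infty({\rm int}\,D_1)$ with $\|f\|_{L_2}=1$ and $\|\partial_vf\|_{L_2}\ls\|v\|_2/2$ for all $v$. The set $Q=\{z:T_1z\in\sqrt2\,{\rm int}\,D_1\}$ is bounded, open, symmetric and convex. For a positive definite $d\times d$ matrix $A$ let
$$\lambda(A)=\min\Big\{\int\langle A\nabla\varphi,\nabla\varphi\rangle\,d\gamma_d:\ \varphi\in H_0^1(Q),\ \int\varphi^2\,d\gamma_d=1\Big\}.$$
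This principal Dirichlet eigenvalue is simple. Hence the nonnegative minimizer $\varphi_A$ is unique and even, and $\lambda$ is differentiable with gradient
$$M(A)=\int\nabla\varphi_A(\nabla\varphi_A)^*\,d\gamma_d.$$

The function $\varphi_A$ is log-concave. Indeed, consider the process $dX_t=-AX_t\,dt+(2A)^{1/2}dW_t$ with $X_0=z$. Its path is a linear function of the pair $(z,W)$. By Pr\'{e}kopa's theorem, the probability that it stays in $Q$ up to time $t$ is log-concave in $z$. This probability, multiplied by $e^{\lambda(A)t}$, converges in $L_2(\gamma_d)$ to a positive multiple of $\varphi_A$.

Next we claim that
\begin{equation}\label{eq:lambda}
\lambda(A)\ls\tr(AM_0),\qquad\text{where } M_0=\tfrac12T_1^*T_1=\tfrac12(T^*T+\eta^2\Id).
\end{equation}
Let $p(y)=\int f(y-T_1g)^2\,d\gamma_d(g)$, which is a probability density. Define
$$F(y,w,z)=p(y)^{-1/2}\,f\Big(y-T_1\frac{w+z}{\sqrt2}\Big)\,f\Big(y-T_1\frac{w-z}{\sqrt2}\Big)$$
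if $p(y)>0$, and $F=0$ otherwise. The two arguments of $f$ differ by $\sqrt2T_1z$, so $F(y,w,\cdot)\in C_c^\infty(Q)$. We integrate with respect to $dy\,d\gamma_d(w)\,d\gamma_d(z)$ and use that $(w\pm z)/\sqrt2$ are independent standard Gaussian vectors. This gives $\int F^2=\int p=1$. The derivative of $F$ with respect to $z$ in a direction $u$ is a sum of two terms, each of $L_2$-norm at most $2^{-1/2}\|\partial_{T_1u}f\|_{L_2}$. Therefore $\int(\partial_uF)^2\ls\langle M_0u,u\rangle$. Testing $\lambda(A)$ on each $F(y,w,\cdot)$ and integrating over $(y,w)$ proves \eqref{eq:lambda}.

By \eqref{eq:lambda}, the function
$$A\mapsto\lambda(A)-\tr(AM_0)+\frac{\eta^2}{2}(\log\det A-\tr A)$$
tends to $-\infty$ at infinity and at the boundary of the positive definite cone. At a point $A$ where it is maximal,
$$M(A)=M_0+\frac{\eta^2}{2}(\Id-A^{-1})\preceq T^*T+\eta^2\Id.$$
Let $Z$ have density $\varphi_A^2$ with respect to $\gamma_d$. Put $a^2=\E\|BZ\|_2^2$ and $b^2=\tr(BM(A)B^*)$. Gaussian integration by parts gives
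$$a^2=\|B\|_{\HS}^2+2\int\varphi_A\langle Bz,B\nabla\varphi_A\rangle\,d\gamma_d\gr\|B\|_{\HS}^2-2ab.$$
Thus $a+b\gr\|B\|_{\HS}$. Since $b\ls\|TB^*\|_{\HS}+\eta\|B\|_{\HS}$, we obtain \eqref{eq:spread}.
\end{proof}

We shall use two classical properties of a symmetric random vector $Z$ with a log-concave density with respect to $\gamma_d$ (see \cite{BL,Led}). First, $\E ZZ^*\preceq\Id$. Second, $\E e^{s(\psi(Z)-\E\psi(Z))}\ls e^{s^2L^2/2}$ for every $L$-Lipschitz function $\psi$ and every real $s$.

Suppose that $\|B\|_{\op}^2\ls3$ and $\|B\|_{\HS}^2\ls n$. Then $\|BZ\|_2=b+\xi$, where $0\ls b\ls\sqrt n$ is a constant and $\xi$ is centered and subgaussian with an absolute constant. Applying the Cauchy--Schwarz inequality to the two terms $2b\xi$ and $\xi^2-\E\xi^2$, we get
\begin{equation}\label{eq:mgf}
\E\exp\big(s(\|BZ\|_2^2-\E\|BZ\|_2^2)\big)\ls e^{C_1ns^2},\qquad|s|\ls c_1.
\end{equation}

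Now fix matrices $A_k$ as in Theorem \ref{th:A}, with $\sigma>0$, and write $\cA(W)=(\tr(A_k^*W))_{k=1}^m$. For every $n\times n$ matrix $L$ and every $v\in\R^n$,
\begin{equation}\label{eq:rowcol}
\begin{split}
\sum_{j=1}^n\|\cA((Le_j)v^*)\|_2^2&=\sum_k\|L^*A_kv\|_2^2\ls\sigma^2\|L\|_{\op}^2\|v\|_2^2,\\
\sum_{j=1}^n\|\cA(v(Le_j)^*)\|_2^2&=\sum_k\|L^*A_k^*v\|_2^2\ls\sigma^2\|L\|_{\op}^2\|v\|_2^2.
\end{split}
\end{equation}
The next proposition halves the defect of an almost orthogonal matrix.

\begin{proposition}\label{prop:step}
Let $n\gr300$, $I(D)<1$ and $0<\delta\ls1/100$. If an $n\times n$ matrix $V$ satisfies $\|V^*V-(1-\delta)\Id\|_{\op}\ls\delta/4$, then there is a matrix $V'$ with
$$\|V'^*V'-(1-\delta/2)\Id\|_{\op}\ls\delta/8\qquad\text{and}\qquad\|\cA(V'-V)\|_D\ls C\sqrt\delta\,\sigma/n.$$
\end{proposition}

\begin{proof}
Our aim is to increase $V^*V$ by approximately $P=(1-\delta/2)\Id-V^*V$. The eigenvalues of $P$ lie in $[\delta/4,3\delta/4]$. Put $\tau=\tr P/n$ and $R=(P/\tau)^{1/2}$, so that $\tau\ls\delta$, $\tr R^2=n$ and $\|R\|_{\op}^2\ls3$.

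Let $d=\binom n2$. For $z\in\R^d$ let $G(z)$ be the antisymmetric matrix whose entries above the diagonal are the coordinates of $z$. Let $q$ be a large absolute integer, to be fixed below, and set
$$\Omega(z)=\sqrt{\tau/(qn)}\;R\,G(z)\,R.$$
We shall choose $z_1,\ldots,z_q$ one after the other and define
$$V_0=V,\qquad V_t=V_{t-1}+(V_{t-1}^*)^{-1}\Omega(z_t),\qquad V'=V_q.$$
Since $\Omega(z_t)$ is antisymmetric, the linear terms in $V_t^*V_t$ cancel:
\begin{equation}\label{eq:gram}
V_t^*V_t=V_{t-1}^*V_{t-1}+\Omega(z_t)^*(V_{t-1}^*V_{t-1})^{-1}\Omega(z_t).
\end{equation}
In particular $V_t^*V_t\succeq V^*V\succeq0.98\,\Id$, whatever our choices are.

\smallskip
\emph{The distribution of one step.} Suppose that $V_{t-1}$ has been defined. Let $\theta=\sqrt n/(1100\sigma)$ and
$$T_tz=\theta\sqrt{qn/\delta}\;\cA\big((V_{t-1}^*)^{-1}\Omega(z)\big)=\theta\sqrt{\tau/\delta}\;\cA\big((V_{t-1}^*)^{-1}RG(z)R\big).$$
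Let $Z_t$ be the random vector given by Lemma \ref{lem:sample} for $T_t$ and $\eta=10^{-3}$.

For a unit vector $x\in\R^n$ set $B_xz=RG(z)x$. If $z$ is standard Gaussian, then $G(z)x$ has covariance $\Id-xx^*$. Hence
$$\|B_x\|_{\op}^2\ls3,\qquad n-3\ls\|B_x\|_{\HS}^2\ls n.$$
Also $G(B_x^*e_j)=(Re_j)x^*-x(Re_j)^*$. So $T_tB_x^*e_j$ is $\theta\sqrt{\tau/\delta}$ times
$$\cA\big((V_{t-1}^*)^{-1}R^2e_j\,(Rx)^*\big)-\cA\big((V_{t-1}^*)^{-1}Rx\,(R^2e_j)^*\big).$$
By \eqref{eq:rowcol},
$$\|T_tB_x^*\|_{\HS}\ls2\theta\sigma\|V_{t-1}^{-1}\|_{\op}\|R\|_{\op}^3\ls11\theta\sigma=\sqrt n/100.$$
Using \eqref{eq:spread}, the assumption $n\gr300$ and $\E Z_tZ_t^*\preceq\Id$, we conclude that
\begin{equation}\label{eq:mean}
0.96\,n\ls\E\|B_xZ_t\|_2^2\ls n\qquad\text{for all }x\in S^{n-1}.
\end{equation}

\smallskip
\emph{The choice of $z_t$.} Let $\mathcal N$ be a $1/4$-net of $S^{n-1}$ with at most $9^n$ points. Put
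$$\zeta_t(x)=\|B_xz_t\|_2^2-\E\|B_xZ_t\|_2^2,\qquad\Psi_t=\sum_{x\in\mathcal N}\cosh\Big(s\sum_{j=1}^t\zeta_j(x)\Big),$$
where $s=\min\{c_1,1/(400C_1)\}$. If $z_t$ is drawn from the law of $Z_t$, then by \eqref{eq:mgf} the mean of $\Psi_t$ is at most $e^{C_1ns^2}\Psi_{t-1}$. We may therefore fix $z_t$ such that
$$T_tz_t\in\sqrt2D\qquad\text{and}\qquad\Psi_t\ls e^{C_1ns^2}\Psi_{t-1}.$$
After $q$ steps, every $x\in\mathcal N$ satisfies
$$\Big|\sum_{t=1}^q\zeta_t(x)\Big|\ls\frac{\log(2\cdot9^n)}{s}+C_1qns\ls\frac{qn}{200},$$
provided that we take $q=\lceil1200/s\rceil$.

Let $Y=\frac1{qn}\sum_tG(z_t)^*R^2G(z_t)$ and $\overline Y=\frac1{qn}\sum_t\E\,G(Z_t)^*R^2G(Z_t)$. We have shown that $|\langle(Y-\overline Y)x,x\rangle|\ls1/200$ on $\mathcal N$, and so $\|Y-\overline Y\|_{\op}\ls1/100$. With \eqref{eq:mean} this gives $0.95\,\Id\preceq Y\preceq1.01\,\Id$. Consequently,
$$0.95\,P\preceq\sum_{t=1}^q\Omega(z_t)^*\Omega(z_t)=P^{1/2}YP^{1/2}\preceq1.01\,P.$$

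\smallskip
\emph{Conclusion.} Let $\Delta=V_q^*V_q-V^*V$. By \eqref{eq:gram}, $\Delta\preceq\frac{1.01}{0.98}P\preceq\frac76P$. Hence $V_t^*V_t\preceq(1-\delta/2)\Id+P/6\preceq\Id$ for all $t$. A second use of \eqref{eq:gram} now gives $\Delta\succeq0.95P$. Thus $\|\Delta-P\|_{\op}\ls\|P\|_{\op}/6\ls\delta/8$, which is the first assertion. Finally, since $T_tz_t\in\sqrt2D$,
\begin{equation}\label{eq:cost}
\|\cA(V'-V)\|_D\ls q\,\frac{\sqrt2}{\theta}\sqrt{\frac{\delta}{qn}}=1100\sqrt{2q\delta}\;\frac\sigma n,
\end{equation}
which is the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:A}]
We may assume that $\sigma>0$ and, after dilating $D$, that $I(D)=1/2$. If $n<300$ we take $U=\Id$. Then $\|\cA(U)\|_2\ls\sum_i\|\cA(e_ie_i^*)\|_2\ls n\sigma$, and the result follows from \eqref{eq:Ifacts}.

Let $n\gr300$ and let $U_0$ attain $\mu=\min_{U\in O(n)}\|\cA(U)\|_D$. Start from $V=\sqrt{0.99}\,U_0$ and apply Proposition \ref{prop:step} successively with $\delta=2^{-j}/100$, $j=0,1,\ldots$. The Gram matrices converge to $\Id$, so a subsequence of the matrices converges to some $U\in O(n)$. The costs form a geometric series, and hence
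$$\mu\ls\|\cA(U)\|_D\ls\sqrt{0.99}\,\mu+C\sigma/n.$$
It follows that $\mu\ls200\,C\sigma/n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:frame}]
Consider the $Nn$ matrices $e_lv_i^*$. The two sums in the definition of $\sigma$ are $(\sum_i\|v_i\|_2^2)\Id$ and $n\sum_iv_iv_i^*$, so $\sigma^2\ls n$. Apply Theorem \ref{th:A} to the body $D^N$, which satisfies $I(D^N)\ls I(D)$. For the second assertion use the vectors $\epsilon/\sqrt{\lambda n}$, $\epsilon\in S$, and put $x_i=Ue_i$.
\end{proof}

\begin{remark}
Let $n\gr300$ and let $\cA_1,\ldots,\cA_N$ be maps as above, each with parameter at most $\sigma$. One can run the proof on $N$ matrices at once, applying Lemma \ref{lem:sample} on $(\R^d)^N$ to the sum of the corresponding maps $T_t$. The only change is that $\Psi_t$ has up to $N9^n$ terms, so that $q$ is of the order of $1+(\log N)/n$. By \eqref{eq:cost} we get $U_1,\ldots,U_N\in O(n)$ with
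$$\Big\|\sum_{i=1}^N\cA_i(U_i)\Big\|_D\ls C\sqrt{1+\frac{\log N}{n}}\;I(D)\,\frac\sigma n.$$
We do not know whether the square root can be removed when $N$ is superexponential in $n$.
\end{remark}

\section{Orthonormal bases in a symmetric convex body}\label{sec:bases}

The left-hand inequality in Theorem \ref{th:B} was explained in the introduction. For the other one we assume that $h(D)\ls1$. This assumption passes to all sections of $D$. Taking $A$ to be a multiple of the identity, we see that
\begin{equation}\label{eq:long}
\text{every $k$-dimensional subspace contains a point $x\in D$ with $\|x\|_2=\sqrt k$.}
\end{equation}
In particular $B_2^n\subseteq D$.

\subsection{Small ball estimates and a section of bounded capacity}

Let $g$ be a standard Gaussian vector in $\R^n$, and let $N(K,L)$ be the least number of translates of $L$ that cover $K$. We use three classical results, all of which can be found in \cite{Pis}.
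\begin{itemize}
\item \emph{Pisier's inequality.} If $X$ is an $n$-dimensional normed space, the projection of $L_2(\gamma_n;X)$ onto the linear functions has norm at most $C\log(1+d(X,\ell_2^n))$. Here $d$ is the Banach--Mazur distance.
\item \emph{The low $M^*$-estimate.} If $K\subseteq\R^n$ is compact, convex and symmetric and $1\ls k\ls n$, there is a subspace $H$ of codimension less than $k$ with $K\cap H\subseteq Ck^{-1/2}\big(\E\max_{x\in K}\langle x,g\rangle\big)B_2^n$.
\item \emph{The dual Sudakov inequality.} For every symmetric convex body $L$ and every $r>0$, one has $\log N(rB_2^n,L)\ls C(r\,\E\|g\|_L)^2$.
\end{itemize}
The next lemma goes in the opposite direction to the small ball estimates used in \cite{CS}. Arguments based on Pisier's inequality appear in this context in \cite{DNTT}, and the passage from covering numbers to small ball probabilities follows Kuelbs and Li \cite{KuLi}.

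\begin{lemma}\label{lem:small}
If $D$ satisfies \eqref{eq:long}, then $\gamma_n(C_2\delta^{-1/4}D)\gr e^{-\delta n}$ for all $0<\delta\ls1$.
\end{lemma}

\begin{proof}
For $0<\eta\ls1$ let $D_\eta=D+\eta\sqrt nB_2^n$. We first show that
\begin{equation}\label{eq:ell}
\E\|g\|_{D_\eta}\ls C\log^2(e/\eta)\ls C'\eta^{-1/8}.
\end{equation}
Let $L=(D\cap\sqrt nB_2^n)+\eta\sqrt nB_2^n$. Then $L\subseteq D_\eta$ and $\eta\sqrt nB_2^n\subseteq L\subseteq2\sqrt nB_2^n$. Let $y(g)\in L^\circ$ be the gradient of $\|\cdot\|_L$ at $g$, and set $W=\E\,y(g)g^*$. We have $\tr W=\E\|g\|_L$, and Bessel's inequality gives $\|W\|_{\HS}\ls1/(\eta\sqrt n)$. Since $Wg$ is the projection of $y(g)$ onto the linear functions, Pisier's inequality yields
$$\E\max_{x\in W^*L}\langle x,g\rangle=\E\|Wg\|_{L^\circ}\ls C\log(e/\eta).$$

Let $s_1\gr\cdots\gr s_n$ be the singular values of $W$, and let $2k-1\ls n$. Take $H$ from the low $M^*$-estimate for $W^*L$. There is a $(2k-1)$-dimensional subspace on which $\|W^*x\|_2\gr s_{2k-1}\|x\|_2$. It meets $\{x:W^*x\in H\}$ in dimension at least $k$. By \eqref{eq:long}, this intersection contains a point $x\in L$ of length $\sqrt k$. Hence $s_{2k-1}\sqrt k\ls Ck^{-1/2}\log(e/\eta)$. So $s_j\ls C\log(e/\eta)/j$ for all $j$, and
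$$\tr W\ls\sum_{j\ls\eta^2n}s_j+\sum_{j>\eta^2n}s_j\ls\eta\sqrt n\,\|W\|_{\HS}+C\log^2(e/\eta).$$
This proves \eqref{eq:ell}.

For $j\gr0$ put $r_j=4^{-j}\eta\sqrt n$ and $L_j=2^{-j-1}D+r_{j+1}B_2^n$. Then $L_j=2^{-j-1}D_{2^{-j-1}\eta}$. By \eqref{eq:ell} and the dual Sudakov inequality, $\log N(r_jB_2^n,L_j)\ls C2^{-j}\eta n$. Composing the first $J$ of these coverings, we cover $\eta\sqrt nB_2^n$ by at most $e^{C\eta n}$ translates of $(1-2^{-J})D+r_JB_2^n$. The last set lies in $D$ when $J$ is large. Therefore $N(D_\eta,2D)\ls e^{C\eta n}$.

By Markov's inequality, $\gamma_n(tD_\eta)\gr1/2$ for $t=2C'\eta^{-1/8}$. By Anderson's inequality, no translate of $2tD$ has larger Gaussian measure than $2tD$ itself. Hence
$$\gamma_n(2tD)\gr\tfrac12e^{-C\eta n}.$$
If $\delta n\gr2$, the lemma follows on taking $\eta=c\delta$.

If $\delta n<2$, we use \eqref{eq:ell} with $\eta=n^{-1/2}$. Then $D_\eta\subseteq2D$, and so $\E\|g\|_D\ls C\log^2(e/\delta)$. The function $\|\cdot\|_D$ is $1$-Lipschitz, so Gaussian concentration gives $\gamma_n(C_2\delta^{-1/4}D)\gr1-\delta/2\gr e^{-\delta n}$.
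\end{proof}

\begin{proposition}\label{prop:section}
If $D$ satisfies \eqref{eq:long}, there is a subspace $H$ of dimension $\lceil n/2\rceil$ such that $I(D\cap H)\ls C$.
\end{proposition}

\begin{proof}
We estimate the probability that a Brownian motion, started at $0$, stays in a multiple of $D$ up to an integer time $T$. Let $L=C_2D\cap3\sqrt nB_2^n$. By Lemma \ref{lem:small}, $\gamma_n(L)\gr e^{-n}-e^{-2n}\gr e^{-2n}$. Since $L$ is symmetric, every $x\in L$ satisfies
$$\gamma_n(L-x)\gr e^{-\|x\|_2^2/2}\gamma_n(L)\gr e^{-7n}.$$
So the motion is in $L$ at all times $1,\ldots,T$ with probability at least $e^{-7nT}$.

In L\'{e}vy's construction, the rest of the path is obtained by adding independent midpoint displacements. At level $j\gr0$ there are $2^jT$ of these, each distributed as $2^{-j/2-1}g$. We ask that each of the corresponding Gaussian vectors belong to $C_23^{j/4}D$. By Lemma \ref{lem:small} with $\delta=3^{-j}$, all these requirements hold with probability at least $\exp(-nT\sum_j(2/3)^j)=e^{-3nT}$. As $\sum_j2^{-j/2}3^{j/4}<\infty$, the path stays in the interior of $CD$ up to time $T$ with probability at least $e^{-10nT}$.

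The exponential rate of decay of this survival probability is half the first Dirichlet eigenvalue of the Laplacian on $CD$. That eigenvalue is therefore at most $20n$. After rescaling we find $f\in C_c^\infty({\rm int}\,D)$ with $\int f^2=1$ and $\int\|\nabla f\|_2^2\ls C'n$. The quadratic form $v\mapsto\int(\partial_vf)^2$ has trace at most $C'n$. Hence it is at most $2C'\|v\|_2^2$ on some subspace $H$ of dimension $\lceil n/2\rceil$.

For $y$ in the interior of the projection of $D$ onto $H^\perp$, let $b(y)$ be the barycenter of $D\cap(y+H)$. Define
$$f_H(z)=\Big(\int f(b(y)+z)^2\,dy\Big)^{1/2},\qquad z\in H.$$
This function is Lipschitz, vanishes outside $2D\cap H$, and satisfies $\int_Hf_H^2=1$. For $v\in H$ the triangle inequality gives $\|f_H(\cdot+v)-f_H\|_{L_2(H)}\ls\|f(\cdot+v)-f\|_{L_2}$. Thus $\int_H(\partial_vf_H)^2\ls2C'\|v\|_2^2$, and the proposition follows.
\end{proof}

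\subsection{Tight frames with few vectors}

For a subspace $E$ we write $P_E$ for the orthogonal projection onto $E$, and we let $\omega(E)$ be the minimum of $\sum_i\|u_i\|_D^2$ over the orthonormal bases of $E$. Set $\omega=\sup_E\omega(E)$. Since $B_2^n\subseteq D$, we know that $\omega\ls n$. We shall prove that $\omega\ls C+\omega/2$.

We need the theorem of Batson, Spielman and Srivastava \cite{BSS} in the following form. For any finite family of vectors $v_i\in\R^k$ there are weights $s_i\gr0$, at most $Ck$ of them nonzero, such that
$$\tfrac{15}{16}\sum v_iv_i^*\preceq\sum s_iv_iv_i^*\preceq\sum v_iv_i^*.$$
The error in this approximation will be written as a sum of a few projections. Such decompositions go back to Fillmore \cite{Fil}.

\begin{lemma}\label{lem:tight}
Assume that $h(D)\ls1$. Every subspace $F$ of dimension $k\gr1$ contains vectors $z_1,\ldots,z_p$, with $p\ls C_3k$, such that
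$$\sum_iz_iz_i^*=P_F\qquad\text{and}\qquad\sum_i\|z_i\|_D^2\ls1+\omega/4.$$
\end{lemma}

\begin{proof}
First, $P_F$ belongs to the convex hull of $\{zz^*:z\in D\cap F\}$. Otherwise, by separation, there would be a symmetric operator $A$ on $F$ with $\tr A>1$ and $\langle Az,z\rangle\ls1$ on $D\cap F$. Its restriction to the sum of its positive eigenspaces would contradict $h(D)\ls1$. So there are finitely many $y_i\in F$ with $\sum y_iy_i^*=P_F$ and $\sum\|y_i\|_D^2\ls1$.

Apply the theorem of \cite{BSS} to the vectors $(y_i,\pm\|y_i\|_D)/\sqrt2$ in $F\oplus\R$, and look at the two diagonal blocks. We obtain at most $Ck$ vectors $z_i\in F$ such that
$$\tfrac{15}{16}P_F\preceq X:=\sum z_iz_i^*\preceq P_F\qquad\text{and}\qquad\sum\|z_i\|_D^2\ls1.$$
Let $\tau=\tr X/k$ and $Y=16(\tau P_F-X)$. Then $\tr Y=0$ and $\|Y\|_{\op}\ls1$.

We claim that $2P_F+Y$ is a sum of four orthogonal projections onto subspaces of $F$. Order an orthonormal eigenbasis $f_1,\ldots,f_k$ of $Y$ so that all partial sums $t_j$ of the eigenvalues lie in $[-1,1]$. To do so, always continue with an eigenvalue whose sign is opposite to that of the current sum. Then
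$$Y=\sum_{j=1}^{k-1}t_j(f_jf_j^*-f_{j+1}f_{j+1}^*)=Y_1+Y_2,$$
where $Y_1$ and $Y_2$ collect the terms with odd and even $j$. Each $P_F+Y_i$ is block diagonal, with blocks $(1)$ and ${\rm diag}(1+t,1-t)$, $|t|\ls1$. The latter block is the sum of the projections onto the two unit vectors $\big(\sqrt{(1+t)/2},\pm\sqrt{(1-t)/2}\big)$. Hence each $P_F+Y_i$ is a sum of two projections, which proves the claim.

In the range of each of the four projections take an orthonormal basis with $\sum\|u_i\|_D^2\ls\omega$. Multiply these vectors by $1/4$ and add them to the family $(z_i)$. The enlarged family has at most $(C+4)k$ members. It satisfies $\sum\|z_i\|_D^2\ls1+\omega/4$ and
$$\sum z_iz_i^*=X+\tfrac1{16}(2P_F+Y)=(\tau+\tfrac18)P_F.$$
Since $\tau+1/8\gr1$, it remains to divide all the vectors by $(\tau+1/8)^{1/2}$.
\end{proof}

\subsection{From tight frames to orthonormal bases}

\begin{proof}[Proof of Theorem \ref{th:B}]
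We may assume that $h(D)=1$ and $C_3\gr1$. Let $E$ be a subspace of dimension $d$. If $d<4C_3$ then $\omega(E)\ls4C_3$. Otherwise put $r=\lceil d/2\rceil$ and $k=\lfloor d/(2C_3)\rfloor$, so that $d/k\ls4C_3$.

Proposition \ref{prop:section}, applied in $E$, gives an $r$-dimensional subspace $H\subseteq E$ with $I(D\cap H)\ls C$. In $E\cap H^\perp$ we use \eqref{eq:long} to select orthonormal vectors one at a time, each with $\|u\|_D^2\ls1/k$, until the subspace $F$ that remains has dimension $k$. The squared norms of the selected vectors add up to at most $4C_3$. We still need a basis of $F\oplus H$.

Take $z_1,\ldots,z_p\in F$ from Lemma \ref{lem:tight}. Since $C_3k\ls r$, we may add zero vectors so that $p=r+k$. In an orthonormal basis of $F$, the $k\times p$ matrix with columns $z_i$ has orthonormal rows. Complete it to an orthogonal $p\times p$ matrix, and regard the columns of the new part as vectors $v_1,\ldots,v_p\in H$. Then $\sum v_iv_i^*=P_H$. Moreover, for every orthogonal transformation $U$ of $H$, the vectors $z_i+Uv_i$ form an orthonormal basis of $F\oplus H$.

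By Corollary \ref{cor:frame} we can choose $U$ so that $\|Uv_i\|_D\ls C/\sqrt r$ for all $i$. As $p\ls2r$,
$$\omega(E)\ls4C_3+2\sum_i\|z_i\|_D^2+2\sum_i\|Uv_i\|_D^2\ls C'+\omega/2.$$
Taking the supremum over $E$, and recalling that $\omega$ is finite, we get $\omega\ls2C'$.

It remains to pass from the sum of squares to the maximum. We use the mixing device of Olevskii \cite{Ol}; see also \cite{Bou}. Let $(u_i)$ be an orthonormal basis of a $d$-dimensional subspace with $\sum\|u_i\|_D^2\ls a^2d$, where $a=\sqrt{2C'/d}$. Call a basis vector $u$ large if $\|u\|_D>2a$, and small otherwise. For a large $u$ let $l(u)$ be the least integer with $2^{l(u)}\gr\|u\|_D^2/(4a^2)$. Then $\sum_u2^{l(u)}\ls d/2$. So we can reserve $2^{l(u)}-1$ small vectors for each large $u$, using no vector twice.

Start from $u$ and perform $l(u)$ rounds. In each round, pair every current vector $v$ with a reserved vector $w$ not yet used, and replace this pair by $(v\pm w)/\sqrt2$. This preserves orthonormality and the span. At the end, all $2^{l(u)}$ vectors have norm at most
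$$2^{-l(u)/2}\|u\|_D+2a\sum_{j\gr1}2^{-j/2}\ls7a.$$
The new basis thus satisfies $\max_i\|u_i\|_D\ls7\sqrt{2C'/d}$.
\end{proof}

\begin{remark}
Lemma \ref{lem:small} with $\delta=1$ gives $|C_2h(D)D|\gr(2\pi)^{n/2}e^{-n}$. Hence $h(D)\gr c\sqrt n(|B_2^n|/|D|)^{1/n}$, and the inequality $\beta(B_2^n,D)\gr h(D)$ contains \eqref{eq:vol}.
\end{remark}

\begin{remark}
The parameter $h(D)$ does not control signed sums, and it cannot replace $I(D)$ in Theorem \ref{th:A}. Let $n=2^l-1$, split the rows of an $n\times n$ matrix $W$ into blocks $W_j$ of $2^j$ rows, $0\ls j<l$, and put
$$\|W\|_D=\sum_{j=0}^{l-1}(2^jn)^{-1/2}\|W_j\|_{\HS}.$$
Every matrix of signs has norm $l$, and so does $\sqrt n\,U$ for every $U\in O(n)$.

On the other hand, if $(2^p-1)n<k\ls(2^{p+1}-1)n$, every $k$-dimensional subspace contains a matrix $W\neq0$ whose first $p$ blocks vanish. By the Cauchy--Schwarz inequality, $\|W\|_D\ls2\|W\|_{\HS}/\sqrt k$. So the $k$-th largest eigenvalue of any operator $A$ in the definition of $h(D)$ is at most $4/k$. It follows that $h(D)\ls C\sqrt l$.
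\end{remark}

\begin{remark}
Subspaces are needed in the definition of $h(D)$, even if one only wants a basis of $\R^n$. Suppose that $B_2^n$ is the ellipsoid of minimal volume containing $D$. By John's decomposition of the identity, $\tr A\ls n$ whenever $\langle Ax,x\rangle\ls\|x\|_D^2$ on all of $\R^n$. But an orthonormal basis inside $CD$ would put $D$ within Banach--Mazur distance $C\sqrt n$ of $B_1^n$. By a theorem of Szarek \cite{Sza}, this is false in general.
\end{remark}

\footnotesize
\bigskip

\noindent{\bf Keywords:} vector balancing, Koml\'{o}s theorem, orthogonal group, orthonormal bases, Fisher information, small ball probability.

\noindent{\bf 2020 MSC:} Primary 52A23; Secondary 46B06, 11K38, 42C15.

\end{document}
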